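# Worst-Case Minimax Rates for Geodesic Mixed Effects Models with Small Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the geodesic mixed effects model of Bhattacharjee and Müller, each of $n$ subjects follows a random geodesic and is observed $m$ times with perturbations of size $\alpha_n\to0$. We determine how well the fixed effects can be estimated in the worst case over compact uniquely geodesic spaces. We assume uniform visit times and uniform quadratic growth and local entropy conditions. For bounded $m$ and $\alpha_n>0$, the minimax rate is $\alpha_n^{1/3}+n^{-1/4}$ if the noise variance is bounded on average over time. It is $\alpha_n^{1/2}+n^{-1/4}$ if the variance is bounded at every time. For growing $m$, the term $n^{-1/4}$ becomes $(nm^2)^{-1/4}+n^{-1/2}$, and the bounds match within a factor $\sqrt{\log n}$. The lower bounds hold on explicit spaces without branching, which depend on the sequences of noise levels and visit numbers. Without noise, the rate on these spaces is $n^{-1/2}$. We also construct a space on which two-step Fréchet regression has error larger than a prescribed null sequence.

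KEY WORDS: Random objects; Random effects; Minimax lower bound; Projective metric; Fréchet regression; Sparse design.

## 1. Introduction

Longitudinal studies increasingly record distributions, networks and other objects that cannot be added or averaged. For real responses, the linear mixed model (Laird and Ware, 1982) gives root-$n$ estimates of population effects from a few noisy visits per subject. Bhattacharjee and Müller (2023), henceforth BM, carried this model to metric spaces by replacing random lines with random geodesics. They fit each subject by global Fréchet regression (Petersen and Müller, 2019) and then regress the fitted endpoints on baseline covariates.

Their rate is $n^{-1/2}$ without noise. With noise of size $\alpha_n$, where $\alpha_n\to0$ and $n\alpha_n^2\to\infty$, their Theorem 3 states the rate $\alpha_n^{1/2}$. (All references are to the arXiv version of July 2023.) This raises two questions. Is the square root necessary? And why should the noise have to be at least of order $n^{-1/2}$?

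The available minimax theory concerns more regular settings. Cai and Yuan (2011) obtained optimal rates for means of discretely observed real curves. Chang and Hu (2026) obtained such rates on manifolds, under strong convexity and the condition that noise preserves the marginal Fréchet mean. Matabuena and Cámara (2026) give consistency conditions for a random effects method in general metric spaces. The lower bound of Hundrieser, Eltzner and Huckemann (2024) for Fréchet means arises near distributions with non-unique means, which uniform quadratic growth excludes.

We show that, under uniform versions of the conditions of BM, the worst-case rate is
$$
r_n=\alpha_n^{q/(2q+2)}+(nm^2)^{-1/4}+n^{-1/2},\tag{1}
$$
where the noise is measured in $L^q$ over time. This is exact when $m$ is bounded or $n\alpha_n^2\ge1$, and exact within $\sqrt{\log n}$ otherwise. The noise assumption of BM is the case $q=2$. Under it no estimator attains $\alpha_n^{1/2}$ uniformly, and the best exponent is $1/3$. For $q=\infty$ and bounded $m$, both the square root and the threshold $\alpha_n\asymp n^{-1/2}$ are sharp. In general, attaining these rates requires a different estimator.

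The idea behind the lower bounds is that uniqueness of geodesics says nothing about their stability. We encode Lipschitz curves as geodesics and store the shape of each curve in coordinates of very small diameter. Correctly centered perturbations can then erase those coordinates. The metric uses Busemann's (1976) construction from measures on hyperplanes. The centering uses the stickiness of Fréchet means studied by Hotz et al. (2013).

Section 2 describes the model. Section 3 gives the estimators and main results, and Section 4 constructs the least favorable spaces. All proofs are in the Supplement.

## 2. Preliminaries and Model

### 2.1 Preliminaries on metric spaces

Let $(\mathcal M,d)$ be a compact metric space of diameter $D$. A geodesic is a path with $d(\gamma(t),\gamma(t'))=L|t-t'|$. We call $\mathcal M$ *straight* if any two points are joined by a geodesic, and two geodesics on $[0,1]$ that agree at two times are identical. In a straight space geodesics are unique and do not branch.

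A geodesic realizing the diameter of a compact space cannot be extended. We therefore ask for extendability only of the subjects' geodesics.

### 2.2 Preliminaries on noisy trajectories

A perturbation map (Chen and Müller, 2022) is a random map $\mathcal P$ such that every $x\in\mathcal M$ is the unique minimizer of $\mu\mapsto\mathbb E\,d^2(\mathcal P(x),\mu)$. Subject $i$ has a covariate $Z_i$ and a latent geodesic $\gamma_i$. We observe $Z_i$, the times $T_{ij}$, and
$$
Y_{ij}=\mathcal P_{ij}(\gamma_i(T_{ij})),\qquad i\le n,\quad j\le m,\quad m=m_n\ge2 .
$$

**(A1)** The pairs $(Z_i,\gamma_i)$, the times $T_{ij}$ and the maps $\mathcal P_{ij}$ form three independent i.i.d. families. The times are uniform on $[0,1]$. The law of $Z$ is fixed, with bounded support and nonsingular covariance.

**(A2)$_q$** With $\sigma_\gamma^2(t)=\mathbb E[d^2(\mathcal P(\gamma(t)),\gamma(t))\mid\gamma]$, almost surely $\|\sigma_\gamma\|_{L^q[0,1]}\le\alpha_n$.

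Here $2\le q\le\infty$, and exponents at $q=\infty$ are read as limits. Assumption (A2) of BM averages over the visit time and corresponds to $q=2$.

### 2.3 Random effects model for $\mathcal M$-valued data

Fix a covariate value $z$ and put $s(Z,z)=1+(Z-\mathbb EZ)^\top\mathrm{var}(Z)^{-1}(z-\mathbb EZ)$. The fixed effect is $\zeta=(\zeta_0,\zeta_1)$, where $\zeta_k$ minimizes
$$
F_k(\mu)=\mathbb E[s(Z,z)\,d^2(\mu,\gamma(k))].
$$
Errors are measured in the $\ell_2$ product metric $d_{\mathcal M}$. Let $\mathcal C_n$ be the class of models satisfying (A1), (A2)$_q$ and the growth and entropy condition (R) of the Appendix, with a fixed constant $c_0$.

The *two-step estimator* of BM first minimizes $\sum_j\hat w_{ij}(k)d^2(\mu,Y_{ij})$ for each subject and $k=0,1$, where
$$
\hat w_{ij}(k)=1+\frac{(T_{ij}-\bar T_i)(k-\bar T_i)}{m^{-1}\sum_l(T_{il}-\bar T_i)^2}.
$$
Call the minimizer $\hat\nu_{ik}$. It then minimizes $\sum_is_{in}d^2(\mu,\hat\nu_{ik})$, where $s_{in}$ is the sample version of $s(Z_i,z)$.

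## 3. Estimation and theory

We describe two estimators of $\zeta_0$. Those of $\zeta_1$ are obtained by reversing time.

The *window estimator* takes $h=\max\{\alpha_n^{q/(q+1)},n^{-1/2}\}$. It applies global Fréchet regression to the pairs $(Z_i,Y_{i1})$ with $T_{i1}\le h$.

The *pair estimator* takes $h=\max\{\alpha_n^{q/(q+1)},n^{-1}\}$. If $m>\lceil1/h\rceil$, it keeps only the visits $j\le\lceil1/h\rceil$ and reduces $m$ accordingly. This does not change the order of $r_n$. Let $U_i<V_i$ be the two earliest times, with responses $Y_i^U,Y_i^V$. The survival function and density of $V_i$ are
$$
S(t)=(1-t)^{m-1}\{1+(m-1)t\},\qquad p_V(t)=m(m-1)t(1-t)^{m-2}.
$$
With $\lambda(t)=1\{t>h\}S(t)/\{t\,p_V(t)\}$, the estimator minimizes
$$
\hat F(\mu)=\frac1n\sum_is_{in}\big[\{1+\lambda(V_i)\}d^2(\mu,Y_i^U)-\lambda(V_i)d^2(\mu,Y_i^V)\big]\tag{2}
$$
over a smallest $n^{-1}$-net $\mathcal N$ of the set $\Theta$ defined in the Appendix.

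**Theorem 1.** *Let $\mathcal M$ be any compact metric space, $c_0>0$ and $\alpha_n\to0$. Uniformly over $\mathcal C_n$, the error $d_{\mathcal M}(\hat\zeta,\zeta)$ is*

*(a) $O_P(\alpha_n^{q/(2q+2)}+n^{-1/4})$ for the window estimator, which is $O_P(r_n)$ if $m$ is bounded or $n\alpha_n^2\ge1$;*

*(b) $O_P(r_n\sqrt{\log n})$ for the pair estimator.*

BM also impose conditions on the population version of their first step. We state them at the endpoints $k=0,1$, the only times at which that step is used. With $w(t,0)=4-6t$ and $w(t,1)=6t-2$, let
$$
H_k(\mu)=\mathbb E[w(T,k)d^2(\mu,\gamma(T))\mid\gamma],\qquad G_k(\mu)=\mathbb E[w(T,k)d^2(\mu,Y)\mid\gamma].
$$

**(K1)** $H_k$ and $G_k$ have unique minimizers. By compactness, these are well separated.

**(K2)** $H_k(\mu)-H_k(\gamma(k))\ge c_0\,d(\mu,\gamma(k))^{\beta}$ for all $\mu$.

BM allow any $\beta>1$. We call a model *$\beta$-regular* if, almost surely, (K1) and (K2) hold and $\gamma$ extends to a geodesic on $[-1/2,3/2]$.

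**Theorem 2.** *There are absolute constants $c_0,c>0$ with the following property. Let $q\in[2,\infty]$, $m_n\ge2$ and $0<\alpha_n\to0$.*

*(a) There is a straight compact space on which*
$$
\liminf_{n\to\infty}\ \inf_{\hat\zeta}\ \sup_{P\in\mathcal C_n,\ 3\text{-regular}}P\{d_{\mathcal M}(\hat\zeta,\zeta)\ge c\,r_n\}\ge\tfrac13 .
$$

*(b) If $n\alpha_n^2\ge1$, there is a straight compact space on which the same holds for 2-regular models.*

*Both bounds remain valid if the law of the perturbations is known.*

The space may depend on $q$ and on the sequences $(\alpha_n,m_n)$, but it does not vary with $n$. In a straight space two exact visits determine the geodesic, so Lemma 5 of the Supplement gives the rate $n^{-1/2}$ at $\alpha_n=0$. By Theorem 2, noise of size $e^{-n}$ can slow this to $n^{-1/4}$ when $m$ is bounded.

The next result concerns a single distribution of geodesics.

**Theorem 3.** *Fix $m\ge2$ and positive sequences $\alpha_n\to0$ and $\varepsilon_n\to0$. There are a straight compact space, a fixed law of $(Z,\gamma)$, and perturbations depending on $n$ with the following properties. For large $n$, the model is 3-regular and belongs to $\mathcal C_n$ with $q=\infty$. For every choice of minimizers, the two-step estimator satisfies*
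$$
P\{d_{\mathcal M}(\hat\zeta,\zeta)>\varepsilon_n\}\to1 .
$$

With $\alpha_n=n^{-1/4}$ and $\varepsilon_n=1/\log n$, the conclusion of Theorem 3 of BM fails under their hypotheses as formulated here. Our formulation differs from theirs in three respects. We ask for extendability only of the subjects' geodesics, we impose (K1) and (K2) at the endpoints, and we allow any sample minimizer instead of assuming uniqueness.

## 4. A least favorable geodesic space

In this section and its proofs, $c,C>0$ denote absolute constants that may change between occurrences.

### 4.1 The space and its geodesics

Let $\mathcal G$ consist of the functions $g$ on $[-1,1]$ with difference quotients in $[1/2,2]$ and $g(-1)\le0\le g(1)$. Write $R(g)$ for the zero of $g$. Let $\mathcal M$ be the set of points $x=(g_+,g_-,a,b,v)$ with
$$
0\le b\le1,\qquad|a|\le b,\qquad g_\pm\in(1-b)\mathcal G,\qquad v\in[-1,1]^2 .
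$$
This set is convex. It is compact for the norm $|x|_\infty=\sum_j\|g_j\|_\infty+|a|+|b|+|v|_1$.

For $(r,\kappa,\epsilon,j)\in[-1,1]\times[1,2]\times\{\pm1\}^2$, define the linear functional
$$
\Phi(x)=g_j(r)+\kappa(\epsilon br-ja).
$$
Let $\Lambda$ be one quarter of the product of Lebesgue and counting measures on the index set, and put
$$
\rho(x,x')=\int\big|1\{\Phi(x)>0\}-1\{\Phi(x')>0\}\big|\,d\Lambda .
$$

Fix $\iota\in\{0,1\}$ and an almost everywhere positive probability density $\omega$ on $[-1,1]$. Put
$$
\|g\|_\omega^2=\int g^2\omega,\qquad[g]=\big(|g(1)|^{4/3}+\|g-g(1)\|_2^{4/3}\big)^{3/4},\qquad\mathsf n(g)=\|g\|_\omega+\iota[g].
$$
With the Hilbert norm $\|x\|^2=\sum_j\|g_j\|_\omega^2+a^2+b^2+|v|_2^2$, define
$$
d_1(x,x')=\rho(x,x')+\sum_j\mathsf n(g_j-g_j')+|b-b'|+|v-v'|_1,\qquad d(x,x')=d_1(x,x')+\|x-x'\|.\tag{3}
$$
The diameter is bounded by an absolute constant.

The points $e_\tau=(0,0,\tau,1,0)$, $|\tau|\le1$, satisfy $d(e_\tau,e_{\tau'})=2|\tau-\tau'|$. We call the two geodesics $t\mapsto e_{\pm(t-1/2)}$ the *anchors*. They extend to $[-1/2,3/2]$.

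**Lemma 1.** *(a) $(\mathcal M,d)$ is compact and straight. (b) If $x$ has $b=0$ or $b\ge5/6$, then $d(x,x')\le C|x-x'|_\infty$ for all $x'$. (c) For a sufficiently small absolute $c_0$, every $e_\tau$ belongs to $\Theta$.*

For $\Delta\le1/2$, let $\mathcal X_\Delta$ be the set of even, $\frac14$-Lipschitz functions on $\mathbb R$ that vanish outside $[-\Delta,\Delta]$. For $X\in\mathcal X_\Delta$, define $f_\pm$ by $f_j(t/2+jX(t))=t/2$. These functions have slopes in $[2/3,2]$ and equal the identity outside $[-\Delta,\Delta]$. They also satisfy $\|f_j-\mathrm{id}\|_\infty\le\Delta/4$ and $f_-(r)=-f_+(-r)$. Set
$$
\gamma^X(t)=(f_+-t/2,\ f_--t/2,\ 0,0,0),\qquad|t|\le2 .
$$

Where $b=b'=0$, we have $\rho(x,x')=\frac12\sum_j|R(g_j)-R(g_j')|$. Along $\gamma^X$ the two zeros are $t/2\pm X(t)$. Both increase, and their sum is $t$, so $\gamma^X$ is a geodesic. The point $\gamma^X(t)$ determines $t$ through $g_+(1)$, and then determines $X$.

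Evaluating (3) at $x=\gamma^X(k)$ for $k=0,1$ gives
$$
d(e_\tau,x)=W(\tau,X(k))+J(\tau,x),\tag{4}
$$
where
$$
W(\tau,u)=\tfrac12(|\tau-u|-|\tau+u|),\qquad J(\tau,x)=2+\sum_j\mathsf n(g_j)+\Big(1+\tau^2+\sum_j\|g_j\|_\omega^2\Big)^{1/2}.
$$
To check this, fix $j$ and $\kappa$. The signs of $\Phi(e_\tau)$ and $\Phi(x)$ differ on an $r$-set of length $|j\tau-R(g_j)|$ if $\epsilon=1$, and of length $2-|j\tau+R(g_j)|$ if $\epsilon=-1$.

**Lemma 2.** *(a) In any space of diameter $D$, every geodesic satisfies (K2) with $\beta=3$ and constant $1/(12D)$. (b) If $\iota=1$, the anchors and all $\gamma^X$ satisfy (K2) with $\beta=2$ and an absolute constant. (c) In a straight space, the first step recovers the endpoints of any geodesic observed exactly at two or more distinct times in $(0,1)$.*

Part (c) is the recovery result of BM (Theorem 1), which follows Fan and Müller (2021).

### 4.2 Perturbations that erase information

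Put $\eta=(\int_{-\Delta}^\Delta\omega)^{1/2}$. Then $\|f_j-f_j'\|_\omega\le\eta$ for all $X,X'\in\mathcal X_\Delta$. Call a law $Q$ *admissible at $x$* if
$$
\int\{d^2(\mu,y)-d^2(x,y)\}\,Q(dy)\ge-16\eta\,d(\mu,x)\quad\text{for all }\mu .
$$

**Lemma 3.** *Let $x=\gamma^X(t)$ and $x'=\gamma^{X'}(t)$, with $t\in[0,1]$.*

*(a) There is a law $Q(x,x')=Q(x',x)$ that is admissible at $x$ and supported within distance $C\{|X(t)-X'(t)|+\iota\|X-X'\|_2+\eta\}$ of $x$.*

*(b) If $\iota=0$ and $X(t)=X'(t)$, then $d(x,x')\le4\eta$ and the point mass at $x'$ is admissible at $x$.*

*(c) Let $\eta$ be sufficiently small. Suppose admissible laws $Q_x$ are assigned measurably along the $\gamma^X$, for $X$ in a compact subset of $\mathcal X_\Delta$. Then there is a perturbation map whose law at each such $x$ is within $C\eta$ of $Q_x$ in total variation. It fixes all other points, and these geodesics satisfy (K1).*

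### 4.3 Two populations

Let $\psi(t)=\min\{1,(2-|t|)_+\}$. Let $\xi_k$ be i.i.d. with density $\varphi(u)=8\cos^2(4\pi u)1\{|u|\le1/8\}$. Given a constant $A$ and a small $\theta>0$, put
$$
\delta=\sqrt{\theta/A},\qquad\Delta=2\delta,\qquad\ell_k=2^{-k}\delta,
$$
and choose $K\ge1$ with $8\theta\le\ell_K<16\theta$. For $\ell\in\{\ell_0,\ell_K\}$, define
$$
X_0(t)=\sum_{k=0}^{K-1}\ell_k\xi_k\psi(t/\ell_k),\qquad X_\pm(t)=X_0(t)\pm\theta\psi(t/\ell).\tag{5}
$$
The summands of $X_0$ vary on disjoint intervals, so $X_\pm\in\mathcal X_\Delta$.

Under the law $\Pi_\pm$, the geodesic is $\gamma^{X_\pm}$ with probability $p$, and is each anchor with probability $(1-p)/2$. The covariate is independent of the geodesic, so $F_k(\mu)=\mathbb E\,d^2(\mu,\gamma(k))$.

**Lemma 4.** *There are absolute constants $A,p,c_0>0$ such that, for small $\theta$, both $\Pi_+$ and $\Pi_-$ satisfy (R), and their fixed effects satisfy $d(\zeta_0^+,\zeta_0^-)\ge c\sqrt\theta$.*

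Thus a change of size $\theta$ in the trajectories moves the fixed effect by order $\sqrt\theta$. For $\ell=\ell_K$ this change lasts for a time of order $\theta$. Noise of size $\theta^{1+1/q}$ can conceal it, which explains the first term of (1).

## 5. Concluding remarks

The proof of Theorem 1 uses only that trajectories are Lipschitz and errors are small. By Theorem 2, geodesic trajectories and centered errors improve the worst-case rate by at most a factor $\sqrt{\log n}$. In the regime $n\alpha_n^2\to\infty$, one visit per subject is already rate optimal.

Our spaces are infinite-dimensional and were built for this purpose. The results do not rule out faster rates on spheres or for univariate distributions. They show that such rates require quantitative geometric information beyond quadratic growth, local entropy and uniqueness of geodesics. We leave open whether the logarithmic factor for growing $m$ is necessary.

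## A. Technical assumptions on the fixed effects

Let $N(\epsilon,B)$ denote the covering number of $B$. Let $\Theta$ be the set of $x\in\mathcal M$ such that
$$
\int_0^1\sqrt{1+\log N(\epsilon\delta,B_\delta(x))}\,d\epsilon\le1/c_0\qquad\text{for all }0<\delta\le c_0 .
$$

**(R)** For $k=0,1$, we have $\zeta_k\in\Theta$ and $F_k(\mu)-F_k(\zeta_k)\ge c_0d^2(\mu,\zeta_k)$ for all $\mu$.

This is the population content of (R0)–(R2) of BM with uniform constants. The entropy integral is that of Petersen and Müller (2019). On a bounded space, local quadratic growth and a well-separated minimum together imply global quadratic growth.

## Supplementary Materials

### S.1. Proof of Theorem 1

Here constants may depend on $\mathcal M$, $c_0$, $z$ and the law of $Z$. All $O_P$ terms are uniform over $\mathcal C_n$. We use throughout that $d^2$ is $2D$-Lipschitz in each argument. The following lemma is the standard peeling argument.

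**Lemma 5.** *For $N$ independent subjects, let $\tilde F_N(\mu)=N^{-1}\sum_is_{iN}d^2(\mu,\gamma_i(0))$. As $N\to\infty$, simultaneously for all $\mu$,*
$$
\tilde F_N(\mu)-\tilde F_N(\zeta_0)\ge\tfrac12c_0d^2(\mu,\zeta_0)-O_P(1/N).
$$

*Proof.* We have $\max_i|s_{iN}-s(Z_i,z)|=O_P(N^{-1/2})$. Passing to the true weights therefore changes the left side by at most
$$
O_P(N^{-1/2})\,d(\mu,\zeta_0)\le\tfrac14c_0d^2(\mu,\zeta_0)+O_P(1/N).
$$

With true weights, let $D_N(\mu)$ be the left side minus its mean. Hoeffding's inequality and Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) give $\mathbb E\sup_{B_\delta(\zeta_0)}|D_N|\le C\delta/\sqrt N$ for $\delta\le c_0$.

Apply Markov's inequality at level $c_0\delta^2/16$ for each radius $\delta=2^lM/\sqrt N\le c_0$, $l\ge0$. With probability at least $1-C/M$,
$$
|D_N(\mu)|\le\tfrac14c_0\{d^2(\mu,\zeta_0)+M^2/N\}\quad\text{whenever }d(\mu,\zeta_0)\le c_0/2 .
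$$
A finite net of $\mathcal M$ gives $\sup|D_N|=o_P(1)$, which handles the remaining $\mu$. Now apply (R). ∎

For either choice of $h$, Hölder's inequality gives
$$
\int_0^t\sigma_\gamma\le\alpha_nt^{1-1/q}\le th\qquad(h\le t\le1).\tag{6}
$$

**Part (a).** The set $I=\{i:T_{i1}\le h\}$ is independent of the pairs $(Z_i,\gamma_i)$. Its size $N$ exceeds $nh/2$ with probability tending to one. By (6), $\mathbb E[d(Y_{i1},\gamma_i(0))\mid I]\le(D+1)h$ for $i\in I$. The window criterion is therefore uniformly within $O_P(h)$ of $\tilde F_N$. Lemma 5 gives
$$
d^2(\hat\zeta_0,\zeta_0)=O_P\{h+1/(nh)\}=O_P(h).
$$

**Part (b).** For $x\in\Theta$ and $\delta\le c_0$, the entropy bound gives $N(\delta/4,B_\delta(x))\le\exp(16/c_0^2)$. Hence boundedly many balls of radius $\delta/2$ centered in $\Theta$ cover $\Theta\cap B_\delta(x)$. Iterating gives $\log|\mathcal N|=O(\log n)$.

Let $\lambda_0$ be $\lambda$ without its indicator. Given $V$, the time $U$ is uniform on $(0,V)$. Therefore
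$$
\mathbb E[\lambda_0(V)1\{U<t<V\}]=t\int_t^1\frac{S(u)}{u^2}\,du=(1-t)^m=P(U>t).\tag{7}
$$

Put $\phi(t)=d^2(\mu,\gamma(t))$, which is $C$-Lipschitz, and
$$
\Xi(\mu)=\phi(U)-\phi(0)-\lambda(V)\{\phi(V)-\phi(U)\}.
$$
Integrating (7) against $\phi'$ shows that $\Xi$ would have conditional mean zero with $\lambda_0$ in place of $\lambda$. Hence $|\mathbb E[\Xi\mid Z,\gamma]|\le C\int_0^hS\le Ch$.

Also $|\Xi|\le CV\{1+\lambda(V)\}$ for every $\mu$. We have $\mathbb EV^2\le6/m^2$ and
$$
\mathbb E\{V\lambda(V)\}^2=\int_h^1\frac{S^2}{p_V}\le\int_h^1\Big\{\frac1{m(m-1)t}+\frac1m\Big\}S(t)\,dt\le\frac{C\log n}{m^2}.
$$
Condition on all $(Z_i,\gamma_i)$. The weights $s_{in}$ are bounded by a constant with probability tending to one. Symmetrization and the sub-Gaussian maximal inequality for a finite set then give
$$
\max_{\mu\in\mathcal N}\Big|\frac1n\sum_is_{in}\Xi_i(\mu)\Big|=O_P\Big(h+\frac{\log n}{m\sqrt n}\Big).
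$$

Replacing the responses in (2) by their unperturbed values changes $\hat F$, uniformly in $\mu$, by $O_P(h\log n)$. Indeed, the expected change per subject is at most a constant times
$$
\mathbb E\sigma_\gamma(U)+\mathbb E\int_h^1\Big\{\frac1t\int_0^t\sigma_\gamma+\sigma_\gamma(t)\Big\}\frac{dt}t .
$$
The first term is at most $m^{1/q}\alpha_n\le2h$. The second is at most $Ch\log n$, by (6) on dyadic intervals.

Thus $\max_{\mathcal N}|\hat F-\tilde F_n|=O_P(r_n^2\log n)$. The net contains a point within $1/n$ of $\zeta_0$, so Lemma 5 completes the proof. ∎

### S.2. Proof of Lemma 1

(a) For every $x$ we have $\Lambda\{\Phi(x)=0\}=0$. If $b=0$, this holds because $a=0$ and $g_j$ has one zero. If $b>0$, the coefficient of $\kappa$ vanishes for at most one $r$. By dominated convergence, $\rho$ is continuous for $|\cdot|_\infty$. So is $d$, and compactness follows.

The indicator $1\{\Phi>0\}$ is monotone along each line segment. Every summand of $d$ is therefore additive along segments. Conversely, equality in the triangle inequality for $d$ forces equality for the Hilbert norm, which places the middle point on the segment. The geodesics are thus exactly the segments, parametrized proportionally to $d$-length, and the space is straight.

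(b) In both cases $r\mapsto\Phi(x)$ is monotone, with slope at least $1/2$ in absolute value. The signs of $\Phi(x)$ and $\Phi(x')$ can differ only where $|\Phi(x)|\le2|x-x'|_\infty$. This bounds $\rho$, and the other summands are immediate.

(c) Let $\delta\le1/6$. On $B_\delta(e_\tau)$ we have $|a-\tau|+(1-b)+|v|_1\le\delta$. The functions $g_\pm$ are then $2\delta$-Lipschitz and bounded by $4\delta$. Bounded Lipschitz functions on an interval have sup-norm entropy $O(1/\epsilon)$. By (b), $\log N(\epsilon\delta,B_\delta(e_\tau))\le C/\epsilon$, whose square root is integrable. ∎

Since $\|g_j\|_\infty\le4(1-b)$, part (b) also gives
$$
d(x,e_\tau)\le C\{|a-\tau|+(1-b)+|v|_1\}.\tag{8}
$$

### S.3. Proof of Lemma 2

We treat $k=0$; the case $k=1$ follows by reversing time. Let $\gamma$ have speed $L$, and put $u(t)=d(\mu,\gamma(t))-Lt$. Then $u_0:=u(0)=d(\mu,\gamma(0))$ and $-2L\le u'\le0$. We have
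$$
H_0(\mu)-H_0(\gamma(0))=\int_0^1(4-6t)(2Ltu+u^2)\,dt .
$$
Subtract from the integrand the derivative of $2t(1-t)(2Ltu+u^2)$, a function that vanishes at both ends. This gives
$$
H_0(\mu)-H_0(\gamma(0))=\int_0^1\big\{2(1-t)u^2+4t(1-t)\,d(\mu,\gamma(t))\,|u'|\big\}\,dt.\tag{9}
$$

(a) For $t\le u_0/(4D)\le1/4$ we have $u(t)\ge u_0/2$. Hence (9) is at least $u_0^3/(12D)$.

(b) By (a), we may assume that $u_0$ is below a small absolute constant. Put
$$
\mathcal E=u(\tfrac13)-u(\tfrac23)=d(\mu,\gamma(\tfrac13))+d(\gamma(\tfrac13),\gamma(\tfrac23))-d(\mu,\gamma(\tfrac23)).
$$
Since $L\ge1$, (9) is at least $c(\mathcal E+\min_{[1/3,2/3]}u^2)$.

Each summand of $d$ makes a nonnegative contribution to $\mathcal E$. For $\nu\in\{4/3,2\}$, $c\le t_1\le t_2-c\le C$ and $0\le y\le C$,
$$
(t_1^\nu+y^\nu)^{1/\nu}+(t_2-t_1)-(t_2^\nu+y^\nu)^{1/\nu}=\int_{t_1}^{t_2}\big[1-\{1+(y/t)^\nu\}^{1/\nu-1}\big]dt\ge c\,y^\nu.\tag{10}
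$$

Our geodesics are affine in $t$. Let $\gamma(t')$ be the Hilbert projection of $\mu$ onto the line, so that $|t'|\le Cu_0$. By (10) with $\nu=2$, we have $\|\mu-\gamma(t')\|\le C\sqrt{\mathcal E}$. We claim that
$$
d(\mu,\gamma(t'))\le C\sqrt{\mathcal E}.\tag{11}
$$

For the anchors this follows from (8). For $\gamma^X$, let $\bar g_j$ be the function coordinates of $\mu-\gamma(t')$. Applying (10) with $\nu=4/3$ to the summand $[\cdot]$ gives $\|\bar g_j-\bar g_j(1)\|_2^{4/3}\le C\mathcal E$. Since $\bar g_j$ is 2-Lipschitz,
$$
\|\bar g_j-\bar g_j(1)\|_\infty\le C\|\bar g_j-\bar g_j(1)\|_2^{2/3}\le C\sqrt{\mathcal E}.
$$
Together with $\|\bar g_j\|_\omega\le C\sqrt{\mathcal E}$, this yields $\|\bar g_j\|_\infty\le C\sqrt{\mathcal E}$. Lemma 1(b) now gives (11).

By (11), $|u(t)+Lt'|\le C\sqrt{\mathcal E}$ on $[1/3,2/3]$. On that interval, therefore,
$$
u_0\le L|t'|+C\sqrt{\mathcal E}\le|u(t)|+C\sqrt{\mathcal E}.
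$$
So (9) is at least $cu_0^2$.

(c) Put $\chi(t)=2Lu+u^2/t$. Then $\chi'=2d(\mu,\gamma(t))u'/t-u^2/t^2\le0$. The sample criterion at $\mu$ exceeds its value at $\gamma(0)$ by $\sum_j\hat w_jT_j\chi(T_j)$.

In time order, the numbers $\hat w_jT_j$ sum to zero and change sign once, from positive to negative. Summation by parts shows that the excess is nonnegative. It vanishes only if $\chi$ is constant between the first and last visits, which forces $u=0$ there. In that case a geodesic starting at $\mu$ agrees with $\gamma$ on this interval, so $\mu=\gamma(0)$. ∎

### S.4. Proof of Lemma 3

(a) Put $\sigma=\frac12|X(t)-X'(t)|+\iota\|f_+-f_+'\|_2\le1$, where the prime refers to $X'$. Since $X$ and $X'$ are even, $\|f_--f_-'\|_2=\|f_+-f_+'\|_2$. The substitution $r=t/2+X(t)$ bounds this norm by $2\|X-X'\|_2$.

Let $Q(x,x')$ give equal weights to the four points
$$
(g_+,g_-',0,0,(\pm\sigma,0)),\qquad(g_+',g_-,0,0,(\pm\sigma,0)).
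$$
This law is symmetric in $x$ and $x'$. Each of the four points $y$ satisfies $3\sigma\le d(x,y)\le3\sigma+2\eta$.

Split the points into two pairs $\{y_1,y_2\}$, each with one point of each type and opposite signs. By (3), $d_1(y_1,x)+d_1(x,y_2)=d_1(y_1,y_2)$. Hence $x$ minimizes $d_1(\cdot,y_1)+d_1(\cdot,y_2)$.

If $\sigma>0$, the two Hilbert unit vectors $(x-y_l)/\|x-y_l\|$ are within $2\eta/\sigma$ of opposite unit vectors along the $v_1$ axis. Convexity of the norm then gives
$$
\sigma\sum_{l=1}^2\{d(\mu,y_l)-d(x,y_l)\}\ge-4\eta\,d(\mu,x),
$$
which is trivial if $\sigma=0$. Finally,
$$
d^2(\mu,y)-d^2(x,y)\ge2d(x,y)\{d(\mu,y)-d(x,y)\}\ge6\sigma\{d(\mu,y)-d(x,y)\}-4\eta\,d(\mu,x).
$$
Averaging over the four points proves admissibility.

(b) Here $\rho(x,x')=0$, so $d(x,x')\le4\eta$. Also $d^2(\mu,x')-d^2(x,x')\ge-2d(x,x')\,d(\mu,x)$.

(c) Let $S_x$ be uniform on the four points obtained from $x$ by setting $v=(\pm1,0)$ or $v=(0,\pm1)$. Each is at distance 2 from $x$. For any $v\in[-1,1]^2$, the average $\ell_1$ distance to these four vectors is $1+|v|_1/2$. The average Hilbert distance from $\mu$ to the four points is at least 1. Since $|a|\le b$, we have $d(\mu,x)\le3d_1(\mu,x)$. It follows that
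$$
\int d(\mu,y)\,S_x(dy)\ge2+\tfrac16d(\mu,x),\qquad\int d^2(\mu,y)\,S_x(dy)\ge4+\tfrac23d(\mu,x).
$$
Let $\tilde Q_x=(1-30\eta)Q_x+30\eta S_x$. Its Fréchet function at $\mu$ exceeds its value at $x$ by at least $4\eta\,d(\mu,x)$.

It remains to obtain (K1). Let $\pi_0$ and $\pi_1$ be the uniform densities on $[0,2/3]$ and $[1/3,1]$. Then $\int w(t,k)\pi_l(t)\,dt=2\cdot1\{k=l\}$. Put $\eta'=c\eta$ and
$$
\bar Q_t=\{1-\eta'\pi_0(t)-\eta'\pi_1(t)\}\,\tilde Q_{\gamma^X(t)} .
$$
Choose, measurably in $X$, a minimizer $\mu_k$ of $\int w(t,k)\int d^2(\mu,y)\,\bar Q_t(dy)\,dt$. Give $\mathcal P(\gamma^X(t))$ the law $\bar Q_t$ plus masses $\eta'\pi_k(t)$ at $\mu_k$, for $k=0,1$.

These masses add $2\eta'd^2(\mu,\mu_k)$ to the $k$th criterion, so $\mu_k$ is the unique minimizer of $G_k$. Uniqueness for $H_k$ follows from Lemma 2(a). The added masses contribute a $6D\eta'$-Lipschitz term to the Fréchet function. For small $c$, its unique minimizer is therefore still $x$. The map is well defined because $x$ determines $(X,t)$. ∎

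### S.5. Proof of Lemma 4

Write $F_k=(1-p)\mathcal A+p\mathcal B$, where
$$
\mathcal A(\mu)=\tfrac12\sum_\pm d^2(\mu,e_{\pm1/2}),\qquad\mathcal B(\mu)=\mathbb E\,d^2(\mu,\gamma^{X}(k)),\qquad X=X_\pm .
$$

*Step 1: reduction to the segment $I=\{e_\tau:|\tau|\le1/2\}$.* Write $d(\mu,e_{\pm1/2})=1+\mathcal E\mp2\tau$, where $\mathcal E\ge0$ and $|\tau|\le1/2$. Set $\pi\mu=e_\tau$. Then
$$
\mathcal A(\mu)=(1+\mathcal E)^2+4\tau^2\ge\mathcal A(\pi\mu)+2\mathcal E .
$$
The $b$, $v$ and Hilbert summands of $d$ show that $\mathcal E\ge(1-b)+|v|_1+(|a|-1/2)_+$. By (8), $\mathcal E\ge c\,d(\mu,I)$.

The map $\pi$ is 1-Lipschitz and fixes $I$, so $d(\mu,\pi\mu)\le2d(\mu,I)$. Since $\mathcal B$ is $2D$-Lipschitz, for small $p$ we get
$$
F_k(\mu)\ge F_k(\pi\mu)+c\,d(\mu,\pi\mu).\tag{12}
$$

*Step 2: the criterion on $I$.* Put $B(\tau)=\mathcal B(e_\tau)$, so that $F_k(e_\tau)=(1-p)(1+4\tau^2)+pB(\tau)$.

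If $X(k)=0$, as happens for $k=1$, then (4) shows that $B$ is even and $|B''|\le C$. For small $p$ the criterion is then strongly convex on $I$, with minimum at $e_0$.

Now take $k=0$ and $X=X_+$. The density $\varphi_0$ of $X_0(0)$ is even, log-concave and supported in $[-\delta/4,\delta/4]$. It is a convolution with the density of $\delta\xi_0$. Hence
$$
\varphi_0(0)\ge2/\delta,\qquad\|\varphi_0\|_\infty\le C/\delta,\qquad\|\varphi_0'\|_\infty\le C/\delta^2 .
$$

Put $u=X_0(0)+\theta$, so that $|u|\le\delta$ for small $\theta$. Write $d_\tau=d(e_\tau,\gamma^X(0))$. Let $d_*=d(e_0,\gamma^0(0))\ge2$, where $\gamma^0$ corresponds to $X\equiv0$. By Lemma 1(b), $|d_\tau-d_*|\le C\delta$ for $|\tau|\le\delta$.

We have $\partial_\tau W=-\mathrm{sgn}(u)1\{|u|>|\tau|\}$, so (4) gives
$$
B'(\tau)=-2d_*\int_{|\tau|-\theta}^{|\tau|+\theta}\varphi_0+\Gamma(\tau),\tag{13}
$$
where
$$
\Gamma(\tau)=2\mathbb E[d_\tau\,\partial_\tau J]-2\mathbb E\big[(d_\tau-d_*)\,\mathrm{sgn}(u)1\{|u|>|\tau|\}\big].
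$$

Since $J$ is even in $\tau$, we have $|\Gamma(0)|\le C\delta$. The function $\Gamma$ is also $C$-Lipschitz. Between $\tau$ and $\tau'$, the indicator changes with probability at most $C|\tau-\tau'|/\delta$, and its coefficient is at most $C\delta$. The other factors are bounded and Lipschitz. These constants do not depend on $A$.

The first term of (13) is $CA$-Lipschitz. For small $\theta$, its value at zero lies in $[-CA\delta,-8A\delta]$. Choose $A$ so large that $B'(0)\le-\delta$. Then choose $p\le1/2$ so small that $pB'$ is 1-Lipschitz.

The derivative of $\tau\mapsto F_0(e_\tau)$ now has difference quotients in $[3,9]$. Its zero lies in $[p\delta/9,CA\delta]$, and the criterion grows quadratically about that point. For $X_-$ the integral in (13) changes sign, and the zero is at most $-p\delta/9$.

By (12), quadratic growth on $I$ extends to all of $\mathcal M$. Lemma 1(c) gives the entropy condition. ∎

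### S.6. Proof of Theorem 2

Take $\iota=0$ for (a) and $\iota=1$ for (b). For a small absolute constant $c_*$, put
$$
\theta=c_*\max\{\alpha_n^{q/(q+1)},\ (m\sqrt n)^{-1},\ n^{-1}\}.
$$
Then $\sqrt\theta\asymp r_n$, and $\Delta=\Delta_n\to0$.

Choose a single density $\omega$ such that, for large $n$,
$$
\eta_n\le\bar\eta_n:=\alpha_n^2/(n^2m_n).\tag{14}
$$
To do so, for $0<|r|\le1/2$ let $\omega(r)$ be the minimum of $1/2$ and the finitely many $\bar\eta_n^2$ with $\Delta_n\ge|r|$. Take $\omega$ constant elsewhere so that it integrates to one.

By (14), applying Lemma 3(c) adds at most $C\sqrt{\eta_n}=o(\alpha_n)$ to $\sigma_\gamma$. It changes the law of the whole sample by $O(nm\eta_n)=o(1)$ in total variation. We may therefore compare the two samples using admissible laws $Q_x$.

We show that the samples from $\Pi_+$ and $\Pi_-$ can be brought within $1/4+o(1)$ in total variation. There are three cases, according to which term attains the maximum. Under the hypothesis of (b), the first case always applies for large $n$.

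*Case 1: $\theta=c_*\alpha_n^{q/(q+1)}$.* Take $\ell=\ell_K$. The slopes of $X_\pm$ determine both $X_0$ and the sign. We can therefore assign the law $Q(\gamma^{X_+}(t),\gamma^{X_-}(t))$ to both points $\gamma^{X_\pm}(t)$. The two samples then have the same distribution.

The difference $X_+-X_-$ is bounded by $2\theta$ and vanishes outside $[-32\theta,32\theta]$. By Lemma 3(a) and $q\ge2$,
$$
\|\sigma_\gamma\|_{L^q}\le C(\theta^{1+1/q}+\theta^{3/2})+o(\alpha_n)\le Cc_*\alpha_n+o(\alpha_n)\le\alpha_n .
$$

*Case 2: $\theta=c_*/(m\sqrt n)$.* Take $\ell=\ell_K$. Given $X$ and $t<\Delta$, let $X'\in\mathcal X_\Delta$ equal $X(t)$ on $[-t,t]$ and be linear on $[t,\Delta]$. For $t\ge\Delta$, let $X'=0$. Assign to $\gamma^X(t)$ the point mass at $\gamma^{X'}(t)$.

By Lemma 3(b), this law is admissible and (A2)$_q$ holds. The observation is now a function of $(t,X(t))$. It suffices to bound the squared Hellinger distance between the laws of $(T_j,X_+(T_j))_{j\le m}$ and $(T_j,X_-(T_j))_{j\le m}$.

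Condition on the times, and let $U<V$ be the earliest two. If $U\ge2\ell_K$, the two conditional laws coincide.

Suppose $U<2\ell_K$ and $V\ge4\ell_K$. Let $k\le K-1$ be the smallest index with $2\ell_k\le V$, so that $\ell_k\ge\min\{\delta,V/4\}$. We have $\psi(U/\ell_k)=1$, and both $\psi(\cdot/\ell_k)$ and $\psi(\cdot/\ell_K)$ vanish at all other visits. At the observed times, the shift in (5) is therefore the same as shifting $\xi_k$ by $\pm\theta\psi(U/\ell_K)/\ell_k$. Since $\sqrt\varphi$ is Lipschitz, the conditional squared Hellinger distance is at most $C\theta^2(\delta^{-2}+V^{-2})$.

If $V<4\ell_K<64\theta$, use the trivial bound 2.

We have $P(U<2\ell_K)\le32m\theta$, and the joint density of $(U,V)$ is at most $m^2$. Since $\theta^2/\delta^2=A\theta$, the squared Hellinger distance for one subject is at most
$$
Cm\theta\,\frac{\theta^2}{\delta^2}+Cm^2\theta\int_0^\infty\min\{1,\theta^2/t^2\}\,dt\le Cm^2\theta^2 .
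$$
For $n$ subjects it is at most $Cc_*^2$. For small $c_*$, the total variation distance is at most $1/4$.

*Case 3: $\theta=c_*/n$.* Take $\ell=\ell_0$ and no noise. The two laws differ only by shifts of $\xi_0$ by $\pm\theta/\delta$. Even for fully observed geodesics, the squared Hellinger distance for the sample is at most $Cn\theta^2/\delta^2\le Cc_*$. Again the total variation distance is at most $1/4$.

In each case the two models share one perturbation law. By Lemmas 2–4, for large $n$ they belong to $\mathcal C_n$ and have the stated regularity. Their fixed effects are at distance at least $cr_n$.

Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2) now applies. Under one of the two models, any estimator errs by at least half this distance with probability at least $(1-\mathrm{TV})/2\ge3/8-o(1)$. ∎

### S.7. Proof of Theorem 3

Take $\iota=0$ and $\Delta_n=\sqrt{\varepsilon_n}$, and choose $\omega$ as in (14). Let the geodesic be $\gamma^0$ with probability $p$, and each anchor with probability $(1-p)/2$, independently of $Z$. The case $X(k)=0$ in Section S.5 shows that (R) holds with $\zeta_0=\zeta_1=e_0$.

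Put $X_n(t)=(\Delta_n-|t|)_+/4$. For $t\ge\Delta_n$, assign to $\gamma^0(t)$ the point mass at $\gamma^{X_n}(t)$. For $t<\Delta_n$, assign the point mass at $\gamma^0(t)$ itself. By Lemmas 2 and 3, this yields a 3-regular model with $\|\sigma_\gamma\|_\infty\le C\sqrt{\eta_n}\le\alpha_n$.

With probability $1-O(m\Delta_n+m\eta_n)$, all observations of a subject following $\gamma^0$ lie exactly on $\gamma^{X_n}$. By Lemma 2(c), the first step then returns $x_n=\gamma^{X_n}(0)$. It recovers the anchors exactly.

Since $\mathbb Es(Z,z)=1$, the weighted empirical measure of the $\hat\nu_{i0}$ is within $o_P(1)$ in total variation of the measure with mass $p$ at $x_n$ and mass $(1-p)/2$ at each $e_{\pm1/2}$. The normalized second-step criterion therefore differs from
$$
F^*(\mu)=(1-p)\mathcal A(\mu)+p\,d^2(\mu,x_n)
$$
by a function with Lipschitz constant $o_P(1)$.

Let $u=X_n(0)=\Delta_n/4$. By (4), $d(e_u,x_n)=d(e_0,x_n)-u+O(u^2)$. Hence $F^*(e_0)-F^*(e_u)\ge pu$ for large $n$. Every $\mu$ with $d(\mu,e_0)\le pu/(4D)$ then satisfies
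$$
F^*(\mu)-F^*(e_u)\ge pu/2,\qquad d(\mu,e_u)\le Cu .
$$
With probability tending to one, all such $\mu$ have a larger second-step criterion than $e_u$. Every minimizer is then at distance at least $c\sqrt{\varepsilon_n}$ from $\zeta_0$, which exceeds $\varepsilon_n$ for large $n$. ∎
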